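# Universal Trees for the Max-Cost Discrete Function Evaluation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the max-cost Discrete Function Evaluation Problem (DFEP), accuracy is traded for cost by testing until an impurity function falls to a threshold. Known algorithms build a different tree for each impurity function. We ask whether one tree can be near-optimal for every monotone impurity function of the class counts and every threshold at once. For $n$ objects and any fixed number $k\ge2$ of classes, the best achievable factor is $\Theta(\log\log n)$. More generally, it is $\Theta(k^2\log\log n)$ for $k\le(\log n)^{1/4}$ and $\Theta(k\sqrt{\log_k n})$ for $k\ge(\log n)^{1/2}$. We also give a polynomial-time algorithm with factor $O(k\log n)$, which is optimal for $k\le n^{1-\epsilon}$ unless P = NP. The algorithm never evaluates an impurity function, and its guarantee does not require supermodularity.

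## 1 Introduction

A diagnostic protocol is often written once and then used by many people. They follow the same order of tests but differ on when to stop. One is satisfied when few cases contradict the likely diagnosis, and another only when a dangerous diagnosis has been excluded. A good protocol should be economical for all of them.

We study this question in the DFEP. An instance has a set $S$ of $n$ objects, divided into $k$ classes, and a set $T$ of tests. Test $t$ has cost $c(t)>0$ and a discrete outcome $t(s)$ on each object $s$. The tests are complete, meaning that any two objects differ on some test. The max-cost of a decision tree is the largest total cost that an object pays on the way to its leaf.

Nan, Wang and Saligrama [2015a] allow a tree to stop at a set $G$ once an impurity function $F(G)$ is at most $\delta$. Their algorithm GreedyTree selects the test with the best worst-outcome reduction of $F$ per unit cost. It is an $O(\log n)$ approximation whenever $F$ is *admissible*: non-negative, zero on sets of one class, monotone, supermodular and polynomially bounded. Each guarantee concerns only the function that the tree was built with. In their experiments different functions do best at different budgets, and a later paper selects the function by validation [Nan et al., 2015b].

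We ask whether the function has to be selected before the tree is built. Call a tree *$K$-universal* if, for every monotone impurity function $F$ of the class counts and every $\delta$, stopping it at $F\le\delta$ costs at most $K$ times the optimum for that $F$ and $\delta$. If such a tree is cut off at cost $KB$, its worst leaf is at least as pure as the worst leaf of any tree of max-cost $B$, under all these functions simultaneously.

For $2\le k\le n$, let the *price of universality* $\Pi(n,k)$ be the least $K$ achievable on all instances with at most $n$ objects and at most $k$ classes. Our main result is

$$
\Pi(n,k)=\begin{cases}\Theta(k^2\log\log n), & k\le(\log n)^{1/4},\\[2pt] \Theta\big(k\sqrt{\log_k n}\big), & k\ge(\log n)^{1/2}.\end{cases}
$$

Between these ranges our bounds differ by a factor $O(\log\log n)$.

We also construct an $O(k\log n)$-universal tree in polynomial time and prove a matching hardness result. For fixed $k$, one efficiently computed tree therefore has the $O(\log n)$ guarantee for all these impurity functions together. GreedyTree lacks this property: even with two classes it can be off by $\Omega(\sqrt n)$. For Schur-concave functions, which include Pairs, Powers, and size-weighted Gini and entropy, we show that the price is polylogarithmic for any number of classes.

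Logarithmic approximations for error-free trees were given by Moshkov [2010] and Cicalese et al. [2014]; see Szyfelbein [2026] for recent work on identification. Cicalese et al. [2014] and Saettler et al. [2014] approximate worst and expected cost together, for one stopping rule. Finitely many rules can be combined by the AND and OR constructions for submodular cover [Guillory and Bilmes, 2011; Grammel et al., 2016]. The resulting tree is compared with the optimum for the combined rule, whereas we compare with each rule's own optimum. Approximating a whole family of objectives has been studied in resource allocation [Goel and Meyerson, 2006] and covering [Golovin et al., 2008].

Our proofs borrow several ideas. Doubling the budget is standard [Chrobak and Kenyon-Mathieu, 2006]. Following majority outcomes, and ordering the tests so that a late deviation is very informative, come from Moshkov [1983] and Hegedüs [1995]. Our grid argument adapts the halving method for equivalence queries [Balcázar et al., 2002]. Quadratic and near-quadratic bounds in the dimension are known for the related problem of learning boxes [Chen and Maass, 1994; Auer, 1993].

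**Organization:** Section 2 defines universal trees and reduces all impurity functions to one family. Section 3 gives the polynomial-time algorithm, and Section 4 bounds the price of universality. Section 5 treats Schur-concave functions. Three short proofs are deferred to the Appendix.

## 2 *Universal* Trees

We begin with notation. Logarithms are to base 2 unless marked otherwise. For $G\subseteq S$, let $x_i(G)$ be the number of its objects in class $i$, and let $x(G)$ be the vector of these counts. Vectors are compared coordinatewise. We identify a node with the set of objects reaching it, and write $G_t^o$ for the objects of $G$ with outcome $o$ on test $t$.

An *impurity function* is a non-decreasing map $F:\mathbb N^k\to[0,\infty)$ that vanishes when at most one coordinate is nonzero. We write $F(G)$ for $F(x(G))$. All the examples of Nan et al. [2015a] have this form. A *rule* is a pair $(F,\delta)$ with $\delta\ge0$, and $G$ *satisfies* it if $F(G)\le\delta$.

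Let $OPT_{F:\delta}$ be the least max-cost of a tree whose leaves all satisfy the rule. Let $Cost_{F:\delta}(D)$ be the most that an object pays in $D$ before reaching a node that satisfies it. This is infinite if some object never does.

**Definition.** A tree $D$ is *$K$-universal* if $Cost_{F:\delta}(D)\le K\cdot OPT_{F:\delta}$ for every rule $(F,\delta)$.

**Hinged monomials:** A *target* is a vector $a\in\mathbb N^k$ with at least two nonzero entries. Define

$$H_a(x)=\prod_{i:\,a_i>0}[x_i-a_i+1]_+,$$

where $[y]_+=\max(y,0)$. The increments of $H_a$ are non-decreasing in $x$, so it is supermodular. It is integer-valued and at most $n^k$, hence admissible for fixed $k$.

We have $H_a(G)=0$ exactly when $x_i(G)<a_i$ for some $i$, and we then say that $G$ *avoids* $a$. Write $OPT_a$ and $Cost_a$ for the rule $(H_a,0)$. These are the only rules that need checking.

**Lemma 2.1.** *A tree $D$ is $K$-universal if and only if $Cost_a(D)\le K\cdot OPT_a$ for every target $a$.*

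*Proof.* Necessity is immediate. For sufficiency, take a rule $(F,\delta)$ and a node $G$ of $D$ with $F(G)>\delta$. Then $a=x(G)$ is a target. By monotonicity, every set satisfying the rule avoids $a$, so $OPT_a\le OPT_{F:\delta}$. Neither $G$ nor any ancestor of $G$ avoids $a$. Hence $G$ is internal, and the cost up to and including its test is at most $Cost_a(D)\le K\cdot OPT_{F:\delta}$. ∎

The next lemma lets us handle one budget at a time.

**Lemma 2.2.** *Fix a family of rules. Suppose that for every $B>0$ there is a tree $D_B$ of max-cost at most $KB$ whose leaves satisfy all rules of the family with optimum at most $B$. Then one tree is within a factor $4K$ of the optimum for every rule of the family. It can be built in polynomial time if the trees $D_B$ can.*

*Proof.* Let $B_j=2^j\min_t c(t)$. Run $D_{B_0},D_{B_1},\dots$ in succession, ending with the first $B_j\ge\sum_t c(t)$. A rule with optimum zero holds at the root. For any other rule, the first $B_j$ that is at least its optimum is less than twice that optimum. The rule holds after $D_{B_j}$ has been run, at total cost less than $2KB_j$.

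The number of budgets is polynomial in the input length. Deleting empty branches and tests that do not split their node keeps the tree of size $O(n)$. ∎

Let $U_B=\{a:OPT_a\le B\}$. This set of targets is closed upward. Call a set of objects *$B$-safe* if it avoids every $a\in U_B$. By the two lemmas, a $4K$-universal tree exists if, for each $B$, some tree of max-cost at most $KB$ has only $B$-safe leaves.

**Default outcomes:** Suppose an outcome $h(t)$ has been designated for each test of cost at most $B$. For a set $A$ of such tests and $R\subseteq S$, let

$$R[A]=\{s\in R: t(s)=h(t)\text{ for all }t\in A\}.$$

We will use the following fact repeatedly:

$$OPT_{F:\delta}\le B\ \Longrightarrow\ F(R[A])\le\delta\ \text{ for some $A$ with } c(A)\le B. \tag{1}$$

To see it, follow the outcomes $h$ in an optimal tree until a leaf or an empty node is reached, and let $A$ be the set of tests met. Some object pays for all of them, and $R[A]$ is contained in the final node.

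**One impurity function is not enough:** It is natural to hope that a well-chosen $F$ makes GreedyTree universal. Such an $F$ must be positive on every set containing two classes, or the tree may stop too early. For two classes, a supermodular $F$ of this kind has positive increments into every vector with two nonzero entries. The following lemma, proved in the Appendix, excludes all such functions.

**Lemma 2.3.** *Let $F$ be a two-class impurity function with $F(x)>F(x-e_i)$ for $i=1,2$ and all $x\ge(1,1)$. For every integer $m\ge1$ there is an instance with at most $4m^2$ objects on which GreedyTree, run with $F$, is not $K$-universal for any $K<m$.*

## 3 Greedy Algorithm and Analysis

Our algorithm for budget $B$ has two stages. The first applies tests that reduce some class quickly on every outcome. When no such test remains, the second follows a single path and reduces the classes one after another.

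Call $t$ *efficient at $G$* if $c(t)\le B$ and, for every outcome $o$, some class $i$ present in $G$ has

$$x_i(G_t^o)\le\Big(1-\frac{c(t)}{2B}\Big)x_i(G).\tag{2}$$

If no test is efficient at $G$, then each test of cost at most $B$ has an outcome $h(t)$ that keeps more than a fraction $1-c(t)/(2B)$ of every class present in $G$.

**Algorithm 1: SafeTree$(G,B)$**

1. If some test is efficient at $G$, apply it, recurse on each nonempty child, and return.
2. Otherwise define $h$ as above and set $R\leftarrow G$.
3. For $i=1,\dots,k$, repeat the following steps until at least $B\lceil\ln n\rceil$ has been spent on this value of $i$.
   - Among tests of cost at most $B$, choose $t$ maximizing $\big(x_i(R)-x_i(R[\{t\}])\big)/c(t)$. If none gives a positive value, go to the next $i$.
   - Apply $t$. Make each child with outcome other than $h(t)$ a leaf, and set $R\leftarrow R[\{t\}]$.
4. Make $R$ a leaf.

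No further testing is done on the branches that leave the path in step 3. The main point of the analysis is that they are already safe.

**Lemma 3.1.** *SafeTree$(S,B)$ has max-cost at most $3k(1+\ln n)B$, and its leaves are $B$-safe.*

*Proof.* On a root-to-leaf path, charge each test of step 1 to a class for which (2) holds. Fix a class, and let $C$ be the total cost of all but the last of the tests charged to it. The class is still present before the last one, so $1\le ne^{-C/(2B)}$. The class is therefore charged at most $2B\ln n+B$. Step 3 spends at most $B(\ln n+2)$ per class. Summing over classes gives the cost bound.

Now let $G$ be a node at which step 2 is reached, and let $a\in U_B$. We may assume $a\le x(G)$, since otherwise all subsets of $G$ avoid $a$. By (1), there are a set $A$ with $c(A)\le B$ and a class $i$ with $x_i(G[A])<a_i$. This class is present in $G$. By the choice of $h$,

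$$a_i>x_i(G[A])\ge\Big(1-\frac{c(A)}{2B}\Big)x_i(G)\ge\frac{x_i(G)}2.$$

A child with an outcome other than $h(t)$ has fewer than $x_i(G)/2$ objects of class $i$, so it avoids $a$.

For the final leaf, consider $\Delta=x_i(R)-x_i(G[A])$ during pass $i$. If $\Delta>0$, the tests of $A$ together remove at least $\Delta$ class-$i$ objects from $R$. The chosen test $t$ thus removes at least $c(t)\Delta/B$ of them, which leaves a difference smaller than $\Delta e^{-c(t)/B}$. Initially $\Delta\le n$, so the pass ends with $\Delta<1$. As $\Delta$ is an integer, the final leaf has $x_i(R)\le x_i(G[A])<a_i$. ∎

Every applied test splits its node, so the algorithm runs in polynomial time. Lemmas 2.1, 2.2 and 3.1 give the main theorem of this section.

**Theorem 3.2.** *A $12k(1+\ln n)$-universal tree can be constructed in polynomial time.*

The product of $k$ and the logarithm cannot be avoided. We prove this in the Appendix by a reduction from set cover.

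**Theorem 3.3.** *Let $\epsilon>0$, and let $k=k(N)\ge2$ be polynomially bounded and computable in time polynomial in $N$. Unless P = NP, no polynomial-time algorithm returns a $(1-\epsilon)(k-1)\ln N$-universal tree on all instances with $k$ classes and $(k-1)N+1$ objects. This holds even for binary tests of unit cost.*

## 4 Universality Bounds

We now drop the restriction on running time and study $\Pi(n,k)$. Throughout this section $\lambda=\log_k n\ge1$, and classes may be empty.

**Upper bounds:** Fix $B$. A *round* consists of running a tree of max-cost at most $B$ from the current node. One round suffices to avoid any one target of $U_B$, but there may be very many incomparable targets. We first show how to avoid them all when each is large, relative to the current counts, in at least one coordinate.

**Lemma 4.1.** *Let $M\ge1$, and suppose no $a\in U_B$ has $Ma\le x(G)$. Then $k(3+2\log_kM)$ rounds suffice to split $G$ into $B$-safe sets.*

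*Proof.* Give $R\subseteq G$ the weight

$$\mu(R)=\sum_{i:\,x_i(G)>0}\frac{x_i(R)}{x_i(G)}.$$

Then $\mu(G)\le k$. If $\mu(R)\le1/M$, then $Mx(R)\le x(G)$, so $R$ is safe by hypothesis.

At a node $R$ of larger weight we run the following *phase*. Let $h(t)$ be the outcome of $t$ with the greatest weight in $R$. For each class $i$, choose $A_i$ to minimize $x_i(R[A_i])$ subject to $c(A_i)\le B$. Apply these $k$ sets of tests, one set per round. At each step take the unused set that removes the most weight from the objects that have agreed with $h$ so far. End the phase after the first round in which an outcome differs from $h$.

If no outcome differs, we reach $R^*=\bigcap_iR[A_i]$. For any $a\in U_B$, fact (1) gives $A$ and $i$ with

$$x_i(R^*)\le x_i(R[A_i])\le x_i(R[A])<a_i.$$

So $R^*$ is safe, and we stop.

Suppose instead that the first difference occurs in round $j$. The weights removed in successive rounds are non-increasing, by the greedy order. The new node therefore has weight at most $\mu(R)/j$. It also lies inside an outcome other than the heaviest, so its weight is at most $\mu(R)/2$. The phase has used $j$ rounds and divided the weight by at least $\max(2,j)$.

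For $1\le j\le k$ we have $j\le2k\log_k\max(2,j)$. For $j\le2$ this follows from $k\le2^k$, and for $j\ge3$ from the monotonicity of $j/\ln j$. Along any path, the phases before the last divide the weight by less than $kM$ in total. They therefore use at most $2k\log_k(kM)$ rounds. The last phase uses at most $k$. ∎

There are two ways to reach the situation of Lemma 4.1.

**Lemma 4.2.** *The set $S$ can be split into $B$-safe sets in at most*

$$\min\big\{6k\sqrt\lambda,\ \lceil k^2\ln(2+\log n)\rceil+5k\big\}$$

*rounds.*

*Proof.* For the first bound, set $M=k^{\sqrt\lambda}$. While the current node $G$ has a target $a\in U_B$ with $Ma\le x(G)$, run an optimal tree for $a$. Each such round takes some count that is at least $M$ to less than $1/M$ of its value. This can happen to a given class at most $\log_Mn=\sqrt\lambda$ times. Lemma 4.1 then finishes, for a total of at most $k\sqrt\lambda+k(3+2\sqrt\lambda)\le6k\sqrt\lambda$ rounds.

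For the second bound, at the current node $G$ let

$$W=\{b\in U_B:\ b\le x(G),\ \text{every }b_i\in\{0,1,2,4,8,\dots\}\}.$$

Initially $|W|\le(2+\log n)^k$. Suppose $W$ is nonempty. Call $b\in W$ *$i$-high* if fewer than $|W|/k$ members $b'$ have $b'_i\ge b_i$. Fewer than $|W|/k$ members are $i$-high, as one sees by applying the definition to the $i$-high member with the least $i$th coordinate. Hence some $b\in W$ is not $i$-high for any $i$.

Run an optimal tree for this $b$. Each resulting node has $x_i<b_i$ for some $i$, so $W$ loses at least a fraction $1/k$ of its members. After at most $\lceil k^2\ln(2+\log n)\rceil$ rounds, $W$ is empty.

At that point no $a\in U_B$ has $2a\le x(G)$. Otherwise, rounding its nonzero entries up to powers of two would give a member of $W$. Lemma 4.1 with $M=2$ finishes in at most $5k$ rounds. ∎

**Synthetic example:** Before the general lower bound, we show why the price is unbounded even for two classes. Take blocks $S_1,\dots,S_q$, where $S_u$ has $2^{u-1}$ objects of class 1 and $2^{q-u}$ of class 2. Thus $n=2^{q+1}-2$. The tests are binary, have unit cost, and ask one of the following:

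- whether the block index is at most $v$;
- whether the object is a class-1 member of $S_v$;
- whether the object is a given $s$.

The first two tests for $v$ avoid the target $a=x(S_v)$. The blocks after $S_v$ contain only $2^{q-v}-1$ objects of class 2, and those before it only $2^{v-1}-1$ of class 1. So $OPT_a\le2$.

On the other hand, no node containing all of $S_v$ avoids $x(S_v)$, and each test splits at most one block. In a universal tree, the nodes at which the $q$ blocks are first split are therefore distinct. The tree is binary, so some block pays at least $\log(q+1)$ up to and including its split. Hence $\Pi(n,2)\ge\frac12\log\log n$ for these $n$.

**Lower bounds:** For more classes we arrange many such searches in levels. At each level one search is real and the others are decoys that answer in the same way.

**Lemma 4.3.** *Let $p=\lfloor k/2\rfloor$. Take integers $1\le d\le p$ and $r\ge1$, and put $q=2^r-1$. There is an instance with unit costs, $2p$ classes and at most $(kq^k)^{d^2q}$ objects on which every $K$-universal tree has $K\ge pdr/4$.*

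*Proof.* Name the classes $j^+$ and $j^-$ for $j\in[p]=\{1,\dots,p\}$, and put $X=(kq^k)^d$.

*Targets.* A *signature* is a sequence $v=((j_1,u_1),\dots,(j_d,u_d))$ with distinct $j_\ell\in[p]$ and with $u_\ell\in[q]$. Its target $a(v)$ has entries

$$a(v)_{j_\ell^+}=X^{(d-\ell)q+u_\ell-1},\qquad a(v)_{j_\ell^-}=X^{(d-\ell)q+q-u_\ell}\qquad(\ell=1,\dots,d),$$

and is zero elsewhere. Every exponent at level $\ell$ exceeds every exponent at a later level.

*Objects.* A *word* $w$ consists of distinct $j_1,\dots,j_d\in[p]$ and a matrix $z\in[q]^{d\times p}$. Its signature is $\mathrm{sig}(w)=((j_\ell,z_{\ell,j_\ell}))_{\ell\le d}$. For each word, create a separate block $S_w$ with count vector $a(\mathrm{sig}(w))$. There are at most $(pq^p)^d\le X/2^d$ words, and each block has at most $2dX^{dq-1}$ objects. The total is at most $X^{dq}$, as claimed.

*Tests.* There is one test $t_v$ for each signature $v$. Let $s\in S_w$. If $\mathrm{sig}(w)=v$, the outcome is the name of $s$, so the tests are complete. Otherwise, let $\ell$ be the first level at which the two signatures differ, and let $(j,u)$ be the entry of $v$ there. The outcome is $j^+$ if $z_{\ell,j}<u$, and $j^-$ otherwise.

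*One test avoids $a(v)$.* Suppose $t_v$ gives the class name $i$ on $S_w$, with $\ell,j,u$ as above. We claim that $x_i(S_w)\le a(v)_i/X$. There are two cases.

- If $j$ is the $\ell$th index of $w$, then $z_{\ell,j}\ne u$. The outcome names the one of $j^+,j^-$ whose exponent is smaller in $\mathrm{sig}(w)$ than in $v$.
- Otherwise $j$ is not among the first $\ell$ indices of $w$, because the first $\ell-1$ agree with those of $v$. Then $j$ occurs in $w$ at a later level or not at all, and both its counts are at most $1/X$ of their values in $a(v)$.

There are fewer than $X$ blocks, so the child with outcome $i$ has fewer than $a(v)_i$ objects of class $i$. The other children are singletons. Hence $OPT_{a(v)}\le1$.

*An adversary.* The block $S_w$ stays together until $t_{\mathrm{sig}(w)}$ is applied, and no node containing it avoids $a(\mathrm{sig}(w))$. Given a tree, we find a word whose block meets many other tests first. We may assume the branches are as long as needed, since extending them cannot increase any $Cost_a$.

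We choose a path in $d$ stages. At the start of stage $\ell$, the indices $j_1,\dots,j_{\ell-1}$ and the first $\ell-1$ rows of $z$ are fixed. For every word $w$ extending these choices, all answers so far are correct on $S_w$, and $t_{\mathrm{sig}(w)}$ has not been applied.

Give each of the $p-\ell+1$ unused indices $j$ the interval $I_j=[q]$. Answer the next $(p-\ell+1)r-1$ tests $t_v$ as follows. If $v$ differs from the fixed signature before level $\ell$, its answer is already determined. Otherwise its entry $(j,u)$ at level $\ell$ has $j$ unused, and there are two cases.

- If $I_j=\{u\}$, answer $j^-$ and call $j$ *exposed*.
- Otherwise replace $I_j$ by the larger of $\{y\in I_j:y<u\}$ and $\{y\in I_j:y>u\}$, and answer $j^+$ or $j^-$ respectively.

The intervals remain nonempty. After $m$ replacements we have $|I_j|\ge2^{r-m}-1$, so exposing an index takes at least $r$ tests on that index. Some unused index is therefore unexposed when the stage ends. Take it as $j_\ell$. Choose $z_{\ell,j}\in I_j$ for each index that has an interval, and fill the rest of the row arbitrarily.

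No test of this stage that agreed with the signature before level $\ell$ has the entry $(j_\ell,z_{\ell,j_\ell})$ at level $\ell$. Each such test thus first differs at level $\ell$, and its answer agrees with the chosen row. This maintains the invariant.

After stage $d$ we have a word whose block is still together and needs at least one more test. Therefore

$$K\ge1+\sum_{\ell=1}^d\big((p-\ell+1)r-1\big)\ge1+\frac{rd(p+1)}2-d.$$

The right side equals $r$ if $p=1$, and is at least $rd(p-1)/2$ if $p\ge2$. In both cases it is at least $pdr/4$. ∎

We can now prove the main theorem.

**Theorem 4.4.** *There are absolute constants $c_1,c_2>0$ such that, for all $2\le k\le n$,*

$$c_1\min\Big\{k\sqrt{\log_kn},\ k^2\log\Big(2+\frac{\log n}{k^3}\Big)\Big\}\le\Pi(n,k)\le c_2\min\Big\{k\sqrt{\log_kn},\ k^2\log(2+\log n)\Big\}.$$

*In particular, $\Pi(n,k)=\Theta(k^2\log\log n)$ for $k\le(\log n)^{1/4}$, and $\Pi(n,k)=\Theta(k\sqrt{\log_kn})$ for $k\ge(\log n)^{1/2}$.*

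*Proof.* The upper bound follows from Lemmas 2.1, 2.2 and 4.2.

For the lower bound, first apply Lemma 4.3 with $r=q=1$ and $d=\min\{p,\lfloor\sqrt\lambda\rfloor\}$. The instance has at most $k^{d^2}\le n$ objects, and gives $\Pi(n,k)=\Omega(\min\{k^2,k\sqrt\lambda\})$. This suffices when $\log n<4k^3$.

When $\log n\ge4k^3$, take $d=p$ and $r=\lfloor\log_4(k^{-3}\log n)\rfloor\ge1$. The logarithm of the number of objects is at most

$$p^2q(\log k+k\log q)\le k^3q^2\le k^34^r\le\log n.$$

The lemma gives $\Pi(n,k)\ge p^2r/4=\Omega\big(k^2\log(2+k^{-3}\log n)\big)$.

If $k\le(\log n)^{1/4}$, then $k^{-3}\log n\ge(\log n)^{1/4}$, so this last bound is $\Omega(k^2\log\log n)$. If $k\ge(\log n)^{1/2}$, then $\sqrt\lambda\le k$, so the first bound is $\Omega(k\sqrt\lambda)$. ∎

The lower bounds use only hinged monomials. For fixed $k$, the price is therefore $\Theta(\log\log n)$ even if only admissible impurity functions have to be served.

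## 5 Schur-Concave Functions

The factor $k$ can be removed for many familiar functions. Call an impurity function *Schur-concave* if it is the restriction of a non-decreasing Schur-concave function on $[0,\infty)^k$. Writing $N=\sum_ix_i$, examples are:

- Pairs, $\sum_{i<j}x_ix_j$, and Powers, $N^l-\sum_ix_i^l$;
- the number of misclassified objects, $N-\max_ix_i$;
- size-weighted Gini, $N-\sum_ix_i^2/N$, and entropy, $\sum_ix_i\log(N/x_i)$.

As in Goel and Meyerson [2006], we control these functions through partial sums. Let $\sigma_r(x)$ be the sum of the $r$ smallest entries of $x$. For Schur-concave $F$,

$$\sigma_r(y)\le\sigma_r(x)\text{ for all }r\in[k]\ \Longrightarrow\ F(y)\le F(x).\tag{3}$$

Indeed, raising the largest entry of $y$ until the totals agree gives a vector that majorizes $x$.

**Theorem 5.1.** *For any number of classes, some tree is within a factor $4(1+\log n)\log n$ of the optimum for all Schur-concave impurity functions and all thresholds. There are instances on which a factor $\Omega(\log n)$ is necessary.*

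*Proof.* Fix $B$. At a node $R$ with $|R|\ge2$, start a phase with $h(t)$ equal to the most frequent outcome of $t$ in $R$. For each $r$, choose $A_r$ to minimize $\sigma_r(R[A_r])$ subject to $c(A_r)\le B$, and let $g_r$ be the minimum.

Let $R'$ be the current node, initially $R$. Put $\Delta_r=\sigma_r(R')-g_r$ and $\Delta=\max_r\Delta_r$. While $\Delta>0$, apply $A_r$ for the least $r$ with $\Delta_r>\Delta/2$. If an outcome differs from $h$, end the phase. The new node then has at most $|R|/2$ objects.

If all outcomes agree with $h$, then $\sigma_r$ falls by at least $\Delta_r$. No order statistic of the count vector increases, so every $\sigma_{r'}$ with $r'\ge r$ falls by at least as much. For $r'<r$ we already had $\Delta_{r'}\le\Delta/2$. Thus the new value of $\Delta$ is at most half the old one. It is an integer that starts at most $n$, so a phase lasts at most $1+\log n$ rounds.

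If a phase reaches $\Delta\le0$, we stop. By (1) and (3), the node satisfies every Schur-concave rule with optimum at most $B$. Singletons also satisfy these rules, so a path contains at most $\log n$ phases. Lemma 2.2 gives the upper bound. The lower bound is proved in the Appendix. ∎

## 6 Conclusion

For a fixed number of classes, the impurity function and threshold can be chosen after the tree is built. This costs a factor $\Theta(\log\log n)$ in max-cost. In polynomial time the factor is $\Theta(\log n)$, the same order as for a single function. With many classes the price is $\Theta(k\sqrt{\log_kn})$.

Two gaps remain. Our bounds may differ by $O(\log\log n)$ when $(\log n)^{1/4}<k<(\log n)^{1/2}$. For Schur-concave functions, the price lies between $\Omega(\log n)$ and $O(\log^2n)$.

## Appendix

**Proof of Lemma 2.3.** Use one test for each object $s$, asking whether the unknown object is $s$. At a node with counts $x\ge(1,1)$, testing a remaining class-$i$ object reduces $F$ in the worst outcome by $\Delta_i(x)=F(x)-F(x-e_i)>0$.

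Let $N=2m^2$. Start with counts $(N,N)$, cost $1$ for class-1 tests and cost $2m$ for class-2 tests. Follow the negative answers. If GreedyTree chooses a class-1 test at each of $(N,N),\dots,(1,N)$, then the target $a=(1,N)$ has $Cost_a\ge2m^2$ and $OPT_a\le2m$.

Otherwise it chooses a class-2 test at some $x=(j,N)$ with $j\ge1$, so $\Delta_2(x)/(2m)\ge\Delta_1(x)$. Form a new instance with counts $x$, in which class-2 tests cost $m$. GreedyTree now strictly prefers a class-2 test at the root. The target $a=(j,1)$ has $Cost_a\ge m$ and $OPT_a=1$. ∎

**Proof of Theorem 3.3.** For every $\epsilon>0$, it is NP-hard to approximate set cover on $N$ elements within a factor $(1-\epsilon)\ln N$ [Dinur and Steurer, 2014]. Take an instance with optimum $\tau$. Add all singleton sets, which does not change $\tau$.

Let classes $1,\dots,k-1$ be disjoint copies of the universe, and let class $k$ consist of one object $s_0$. For each set and each $i<k$, include a unit-cost test for membership in the $i$th copy of that set. These tests are complete. Applying an optimal cover in copy $i$ shows that $OPT_{e_i+e_k}\le\tau$.

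In a $K$-universal tree, consider the last node on the path of $s_0$ that contains another object. If that object has class $i$, the node does not avoid $e_i+e_k$. The path therefore has at most $K\tau$ tests up to and including this node's test. These tests separate $s_0$ from all other objects, so they contain a cover of each of the $k-1$ copies. The smallest of these covers has at most $K\tau/(k-1)$ sets. With $K=(1-\epsilon)(k-1)\ln N$, this is a $(1-\epsilon)\ln N$ approximation for set cover. ∎

**Proof of the lower bound in Theorem 5.1.** Let class $i$ have $4^i$ objects for $i=1,\dots,k$, so that $k=\Theta(\log n)$. Let $t_i$ be a unit-cost binary test that is positive on exactly half of class $i$ and on no other object. For completeness, add a singleton test of cost $k$ for each object.

For $r<k$, the function $\sigma_r$ is a Schur-concave impurity function. Give it the threshold $\sigma_r(S)-4^r/2$. Both children of $t_r$ satisfy this rule, so its optimum is 1.

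Negative answers to any of $t_1,\dots,t_k$ preserve the order of the class sizes. Without $t_r$, they lower $\sigma_r$ by at most $\sum_{i<r}4^i/2<4^r/2$. Before the path of negative answers satisfies all $k-1$ rules, it must therefore contain a singleton test or all of $t_1,\dots,t_{k-1}$. So one of these rules costs at least $k-1$ in any tree. ∎
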